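# Sharp Limits of Quadratic Constraints for LipSDP with GroupSort and Householder Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

Pauli et al. (2024a) extended LipSDP to GroupSort and Householder activations using quadratic constraints that encode sum preservation. We determine how far this approach can go on wide networks with Gaussian weights, for every depth and group size. Their implemented semidefinite program (SDP) omits cross terms that were believed to be redundant. We prove that it converges to the naive product of spectral norms, while the SDP with cross terms converges to an explicit limit that is exponentially smaller in the depth. For MaxMin, the growth per layer drops from $2$ to about $1.63$. Our main result is a matching lower bound: no incremental quadratic constraints improve this limit, even if each couples any sublinear number of groups across all layers. For large group size $g$, the remaining gap to the best bias-independent bound is a factor $1+\Theta(\log\log g/g)$ per layer. We also give a layer-wise reformulation of the SDP that is lossless for arbitrary weights.

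## 1 Introduction

LipSDP (Fazlyab et al., 2019) certifies Lipschitz constants by replacing each activation with quadratic inequalities on its increments. Pauli et al. (2024a) found such inequalities for GroupSort (Anil et al., 2019) and Householder activations (Singla et al., 2022). To split their SDP by layers, they set two multipliers $S$ and $P$ to zero, and they state that this leaves the optimum unchanged for feedforward networks (their Appendix D.1). The same choice is made in Pauli et al. (2024b).

It is natural to ask whether richer constraints would give better bounds. Sorting has many properties besides being nonexpansive and sum-preserving. Moreover, Noori et al. (2024) showed for ReLU that constraints coupling several neurons can beat LipSDP on small examples.

We answer this question for Gaussian weights. A single function $V_L(t)$ describes the bounds for $L$ hidden layers. Informally, $t$ is the correlation that a description of the activation permits between two independent Gaussian vectors. For GroupSort, the implemented SDP has $t=1$, as does the naive bound. The full SDP has $t=1-1/g$, and so does every richer family of local constraints. Sorting itself permits only $t=1-\Theta(\log\log g/g)$.

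Earlier guarantees concern other settings. Wang et al. (2022) bound the worst-case loss of LipSDP for one hidden ReLU layer. Geuchen et al. (2023) estimate Lipschitz constants of random ReLU networks, and Kuang et al. (2026) study the loss from ignoring biases. Closest in spirit is the result of Montanari and Sen (2016) that the Max-Cut relaxation of a Gaussian matrix approaches the spectral bound. We use their eigenspace argument for the case $S=P=0$. Cross terms tie all layers together, and that case needs a different construction.

**Notation.** We write $|x|$ for the Euclidean norm and $\|W\|$ for the spectral norm. Limits and $o(1)$ terms refer to the width $n\to\infty$ and hold in probability.

## 2 Preliminaries

### 2.1 GroupSort and Householder activations

The activation $\phi$ applies a map $\phi_0:\mathbb R^g\to\mathbb R^g$, $g\ge2$, to each group. The Jacobians of $\phi_0$ form a finite orthogonal group $\mathcal G$, whose average is a projection $\Pi_0$. Put $Q_0=I-\Pi_0$, and let $\Pi,Q$ apply these projections groupwise. For a standard Gaussian $G\in\mathbb R^g$, define
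$$\beta=\tfrac1g\operatorname{rank}Q_0,\qquad \omega=\tfrac1g|\mathbb E\,\phi_0(G)|^2 .$$

| | $\phi_0(u)$ | $\mathcal G$ | $\beta$ | $\omega$ |
|---|---|---|---|---|
| GroupSort | $u$ sorted | permutation matrices | $1-1/g$ | $1-\frac1g\sum_i\operatorname{Var}G_{(i)}$ |
| Householder, unit $v$ | $\Pi_0u+\lvert v^\top u\rvert v$ | $\{I,I-2vv^\top\}$ | $1/g$ | $2/(\pi g)$ |

In both cases $0<\omega<\beta<1$ and $\max_{D\in\mathcal G}\langle Du,u'\rangle=\langle\phi_0(u),\phi_0(u')\rangle$. The Gaussian order statistics satisfy $\sum_i\operatorname{Var}G_{(i)}=\Theta(\log\log g)$ as $g\to\infty$ (Bobkov and Ledoux, 2019).

### 2.2 Lipschitz bounds: A brief review

Consider the network $z^k=W_kx^{k-1}+b_k$, $x^k=\phi(z^k)$, with input $x^0$ and output $z^{L+1}$, where $L\ge1$. All Lipschitz bounds are in the $\ell_2\to\ell_2$ sense. The matrix product bound is $\mathrm{MP}=\prod_k\|W_k\|$. The formal global Lipschitz constant is
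$$\mathrm{FGL}=\max\|W_{L+1}D_LW_L\cdots D_1W_1\|,$$
where each $D_k$ is block diagonal with blocks in $\mathcal G$. Choosing biases layer by layer realizes any such pattern near $x^0=0$. Hence FGL is the best bound that does not depend on the biases.

**Quadratic constraints.** The increments of one group form the set
$$\mathcal I=\{(a-a',\phi_0(a)-\phi_0(a'))\}\subset E:=\{(u,w):\Pi_0u=\Pi_0w\}.$$
From now on, $z^k$ and $x^k$ denote increments. A quadratic form $\mathcal Q$ in $(z^k,x^k)_{k=1}^L$ is *valid* if it is nonnegative whenever the pair at every group lies in $\mathcal I$. It certifies the bound $\sqrt\rho$ if
$$|z^{L+1}|^2-\rho|x^0|^2+\mathcal Q\le0\quad\text{for all }x^0,\dots,x^L,\text{ with }z^k=W_kx^{k-1}.\tag{1}$$

Pauli et al. (2024a) sum, over all groups, forms of the type
$$\begin{bmatrix}u\\w\end{bmatrix}^{\!\top}\begin{bmatrix}T-2S&P+S\\P+S&-T-2P\end{bmatrix}\begin{bmatrix}u\\w\end{bmatrix},\qquad T=\lambda I+\gamma\Pi_0,\ \ P=\nu\Pi_0,\ \ S=\tau\Pi_0.\tag{2}$$
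Each group has its own $\lambda\ge0$ and real $\gamma,\nu,\tau$. We write $\mathrm{SDP}$ for the infimum of the resulting bounds, and $\mathrm{SDP}_0$ for the infimum with $S=P=0$.

## 3 Motivation and Problem Statement

**Motivating example.** Take two MaxMin groups with $W_1=(1,1,1,1)^\top$ and $W_2=(1,1,-1,-1)$. Sum preservation makes this network constant. With $S=P=0$, condition (1) requires a block diagonal $T\succeq W_2^\top W_2$ with
$$\rho\ge W_1^\top TW_1=W_2TW_2^\top\ge16 .$$
Thus $\mathrm{SDP}_0=\mathrm{MP}=4$, whereas Theorem 1 below gives $\mathrm{SDP}=0$. Without cross terms, the constraints allow each group sum to change sign.

**Problem statement.** We ask whether such a loss is typical, and how much other constraints can gain. Let $\mathrm{QC}_K$ be the best bound in (1) when $\mathcal Q$ is any sum of valid forms that each involve at most $K$ groups. The groups may come from different layers, the forms may depend on the weights, and their number is unrestricted. For $K\ge1$,
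$$\mathrm{FGL}\le\mathrm{QC}_K\le\mathrm{SDP}\le\mathrm{SDP}_0\le\mathrm{MP}.$$
We study these quantities on *Gaussian networks*: $g$ and $L$ are fixed, and $W_1,\dots,W_{L+1}$ are independent $n\times n$ matrices with independent $N(0,1/n)$ entries.

## 4 Main Results: Exact Limits for GroupSort and Householder Networks

Complete proofs are given in Appendices A and B.

### 4.1 A lossless layer-wise SDP

**Theorem 1.** *For arbitrary weights and widths, $\mathrm{SDP}^2$ is the infimum of $\rho$ subject to*
$$W_k^\top T_kW_k\preceq T_{k-1}\quad(1\le k\le L+1),\qquad T_0=\rho I,\quad T_{L+1}=I,\tag{3}$$
*where $T_k=\operatorname{diag}(\lambda_k)\otimes Q_0+\Pi Y_k\Pi$ for $1\le k\le L$, with $\lambda_k\ge0$ and $Y_k$ any symmetric matrix.*

The program for $\mathrm{SDP}_0$ is (3) with $\Pi Y_k\Pi$ restricted to the form $\operatorname{diag}(y_k)\otimes\Pi_0$. So the split by layers can be retained, provided the multiplier on the preserved coordinates is dense. In the motivating example, take $T_1=W_2^\top W_2$.

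### 4.2 The value of the cross terms

For $t=\cos\alpha$ with $0\le\alpha\le\pi/2$, define
$$\mathcal M(t)=\left\{\begin{bmatrix}\cos\theta_1&\cos\theta_2\\t&\cos\theta_3\end{bmatrix}:\theta_i\ge0,\ \theta_1+\theta_2+\theta_3=\alpha\right\},$$
$$V_L(t)=\max_{M_k\in\mathcal M(t)}\mathbf 1^\top M_L\cdots M_1\mathbf 1,\qquad \Lambda(t)=\max_{0\le\theta\le\alpha/2}\Big(\cos\theta+\sqrt{t\cos(\alpha-2\theta)}\Big).$$

**Lemma 1.** *For $0<t\le1$,*
$$2\Lambda(t)^L\le V_L(t)\le(t^{1/2}+t^{-1/2})\Lambda(t)^L .$$
*Both $V_L$ and $\Lambda$ are strictly increasing. Moreover, $\Lambda(t)\le1+\sqrt t$ and $\Lambda(t)=2-\frac23(1-t)+O((1-t)^2)$.*

**Theorem 2.** *On Gaussian networks,*
$$\mathrm{MP}\to2^{L+1},\qquad\mathrm{SDP}_0\to2^{L+1},\qquad\mathrm{SDP}\to V_L(\beta).$$
*The last limit is attained with a single scalar $\lambda_k$ per layer.*

Thus the implemented SDP asymptotically gains nothing over the naive bound. Restoring the cross terms gains a factor $2/\Lambda(\beta)>1$ per layer. For Householder activations with large $g$, this factor approaches $2$.

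**The single-layer case.** Concavity of the cosine gives $V_1(t)=4\cos^3(\alpha/3)$. At $t=0$, which corresponds to the identity activation, this is $\sqrt{27/4}$, the known limiting norm of a product of two Gaussian matrices.

### 4.3 A lower bound for all local quadratic constraints

**Theorem 3.** *On Gaussian networks, $\mathrm{QC}_K\to V_L(\beta)$ for every sequence $1\le K=o(n)$.*

So the family (2) is asymptotically optimal. Improving it by any fixed factor requires a constraint that couples a positive fraction of all groups.

**Proof sketch.** We construct a collection of candidate increments that preserves the $\Pi$-components exactly and has gain close to $V_L(\beta)$. The candidates are the columns of polynomials in the weight matrices. On any $K$ groups, their second moment is close to a fixed block diagonal matrix. We show that every matrix near this one is a second moment of true increments, with a radius independent of $K$. Hence no valid form on $K$ groups can exclude the collection.

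### 4.4 The remaining gap

**Theorem 4.** *On Gaussian networks,*
$$2(2\omega)^L-o(1)\le\mathrm{FGL}\le V_L(\omega)+o(1).$$

Since $\omega<\beta$, all the certificates in Theorem 3 exceed FGL by a factor exponential in $L$. For GroupSort with sufficiently large $g$ and any $L$, Lemma 1 and Theorems 2 and 4 give
$$\log\frac{\mathrm{MP}}{\mathrm{SDP}}=\frac{L}{3g}\big(1+O(1/g)\big),\qquad\log\frac{\mathrm{SDP}}{\mathrm{FGL}}=\Theta\Big(\frac{L\log\log g}{g}\Big)$$
with probability tending to one, where the implied constants are absolute. The second estimate limits the gain of every bias-independent method, whatever its running time.

## 5 Numerical Values

The table evaluates the growth rates per layer given by the formulas above, rounded to two decimals.

| Activation | $\mathrm{MP}$ and $\mathrm{SDP}_0$ | $\mathrm{SDP}$ and $\mathrm{QC}_{o(n)}$ | Upper bound for FGL |
|---|---|---|---|
| MaxMin | 2 | 1.63 | 1.46 |
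| GroupSort, $g=4$ | 2 | 1.82 | 1.69 |
| GroupSort, $g=8$ | 2 | 1.91 | 1.82 |
| Householder, $g=8$ | 2 | 1.24 | 1.18 |

For MaxMin with 18 weight matrices, the limit of $\mathrm{SDP}_0/\mathrm{SDP}$ exceeds 30.

**Limitations.** Theorems 2–4 concern Gaussian weights and large width, and trained networks may behave differently. Theorem 3 covers certificates of the form (1) and is not a computational hardness result. We do not determine the exact limit of FGL.

## 6 Conclusion

On wide Gaussian networks, the entire advantage of the constraints of Pauli et al. (2024a) over the naive bound depends on their cross terms. With those terms, or with the dense multipliers of Theorem 1, the constraints are optimal among all local incremental quadratic constraints. Whether an efficient certificate of another kind can beat $V_L(\beta)$ remains open.

## A Tools

### A.1 Two known results

Let $\mathcal H=\bigoplus_{m\ge0}\mathcal H_m$, where $\mathcal H_0=\mathbb R^2$ and $\mathcal H_{m+1}=\mathbb R^2\otimes\mathbb R^{2L+2}\otimes\mathcal H_m$. On this space, let $Q$ act as $\operatorname{diag}(0,1)$ on the first tensor factor, and put $\Pi=I-Q$. Set $\Omega=(\sqrt{1-\beta},\sqrt\beta)\in\mathcal H_0$. The maps $\ell_i\xi=\Omega\otimes e_i\otimes\xi$ satisfy
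$$\ell_i^*\ell_j=\delta_{ij}I,\qquad\ell_i^*Q\ell_j=\beta\delta_{ij}I.\tag{4}$$
Name them $A_1,\dots,A_{L+1},B_1,\dots,B_{L+1}$, and put $\mathsf W_k=A_k+B_k^*$. We call this the *free model*. It is the standard realization of a circular family free from a projection of trace $\beta$ (Shlyakhtenko, 1997).

Every vector in $\mathcal H_m$ equals $p(\mathsf W,\mathsf W^*,Q)\Omega$ for a noncommutative polynomial $p$. This follows by induction on $m$, because $A_k=\mathsf W_k-B_k^*$, $B_k=\mathsf W_k^*-A_k^*$, and the adjoints $\ell_i^*$ lower $m$.

**Fact 1** (Voiculescu, 1991; Schultz, 2005). *For every fixed real polynomial $p$,*
$$\tfrac1n\operatorname{tr}p(W,W^\top,Q)\to\langle\Omega,p(\mathsf W,\mathsf W^*,Q)\Omega\rangle .$$
*For every fixed self-adjoint matrix of such polynomials, the largest eigenvalue is at most the top of its spectrum in the free model plus $o(1)$.*

The cited results cover $Q$. After reordering coordinates, $Q=Q_0\otimes I$ is a constant matrix coefficient, and each $W_k$ is a $g\times g$ array of independent Gaussian matrices.

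**Fact 2** (Chevet–Gordon comparison; Gordon, 1985). *Let $\mathcal X,\mathcal Y\subset\mathbb R^n$ be compact, and let $h',h''\sim N(0,I/n)$ be independent. Then*
$$\mathbb E\sup_{x\in\mathcal X,y\in\mathcal Y}\langle y,W_kx\rangle\le\mathbb E\sup_{x\in\mathcal X,y\in\mathcal Y}\big(|x|\langle h',y\rangle+|y|\langle h'',x\rangle\big).$$

### A.2 Three lemmas

**Lemma 2.** *Let $a,w,e,b$ be unit vectors in a real Hilbert space, with $\langle a,b\rangle\le t$ and $t\in[0,1]$. Then some $M\in\mathcal M(t)$ dominates*
$$\begin{bmatrix}\langle a,w\rangle&\langle w,e\rangle\\\langle a,b\rangle&\langle e,b\rangle\end{bmatrix}$$
*entrywise.*

*Proof.* The three angles along the path $a,w,e,b$ sum to at least $\arccos t$. Decrease them until equality holds. ∎

**Lemma 3.** *Let $Y$ be a random $n\times n$ matrix with $\|Y\|=O(1)$ with probability tending to one. Suppose its law is invariant under conjugation by orthogonal matrices commuting with $\Pi$. Put*
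$$\bar Y=\frac{\operatorname{tr}\Pi Y}{\operatorname{tr}\Pi}\Pi+\frac{\operatorname{tr}QY}{\operatorname{tr}Q}Q .$$
*Then all principal submatrices of $Y-\bar Y$ on at most $K=o(n)$ groups have norm $o(1)$, uniformly. Under full orthogonal invariance, the same holds with $\bar Y=(\operatorname{tr}Y/n)I$.*

*Proof.* Replace $Y$ by $UYU^\top$, with $U$ independent and Haar distributed on $SO(\operatorname{ran}\Pi)\times SO(\operatorname{ran}Q)$. Condition on $Y$. For unit vectors $u,u'$, the function $u^\top UYU^\top u'$ has mean $u^\top\bar Yu'$ and is $2\|Y\|$-Lipschitz in $U$. It therefore deviates by $\varepsilon$ with probability at most $2e^{-c\varepsilon^2n}$ (Meckes, 2019, Theorem 5.17).

Take a union bound over sets of groups and over $1/4$-nets for $u,u'$. There are at most $\binom{n/g}{K}9^{2gK}=e^{o(n)}$ choices. For the last claim, use $SO(n)$. ∎

On $E$, use the coordinates $(m,p,q)=(\Pi_0u,Q_0u,Q_0w)$. Call a matrix on $E$ *admissible* if it has the form
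$$\Gamma=\operatorname{diag}(a\Pi_0,\ bQ_0,\ \eta^2bQ_0),\qquad a,b>0,\quad0<\eta<1.$$

**Lemma 4.** *Fix finitely many admissible matrices. There is $\delta>0$ such that, for every $K$ and all $\Gamma_1,\dots,\Gamma_K$ from this list, every symmetric matrix within spectral distance $\delta$ of $\bigoplus_j\Gamma_j$ is the second moment of a random vector in $\mathcal I^K$.*

*Proof. One group.* The set $\mathcal I$ is closed under real scaling. It contains $(u,Du)$ for all $u$ and all $D\in\mathcal G$, as we see by taking both endpoints deep inside one linear region. It also contains $(u,\Pi_0u)$. Indeed, $Q_0u=y-Cy$ for some $y$, where $C$ is the cyclic shift or the Householder reflection, and we can use the endpoints $y+\Pi_0u$ and $Cy$.

Choose a finitely supported $u$ with second moment $a\Pi_0+bQ_0$ whose outer products span all symmetric $g\times g$ matrices. With probability $\eta^2$, let $\xi=(u,Du)$ for an independent uniform $D\in\mathcal G$. Otherwise let $\xi=(u,\Pi_0u)$. Then $\mathbb E\xi\xi^\top=\Gamma$.

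We claim that the values of $\xi\xi^\top$ span all symmetric matrices on $E$. A quadratic form vanishing on the support of $\xi$ vanishes at $(u,\Pi_0u)$ and $(u,Du)$ for every $u$. The first condition reduces it to
$$q^\top(C_1m+C_2p+C_3q),\qquad C_3\text{ symmetric}.$$
Substituting $p=D^\top q$ and averaging over $D$ gives $C_1=C_3=0$. The orbit of any nonzero $q$ spans $\operatorname{ran}Q_0$, so $C_2=0$ as well. This proves the claim.

*Many groups.* Write the target as $\bar\Gamma+\Delta'+\Delta''$, where $\bar\Gamma=\bigoplus\Gamma_j$, the matrix $\Delta'$ is block diagonal, and $\Delta''$ has zero diagonal blocks. Both perturbations have norm at most $2\delta$. By mixing, it suffices to realize $\bar\Gamma+2\Delta'$ and $\bar\Gamma+2\Delta''$.

For small $\delta$, the claim shows that each block of $\bar\Gamma+2\Delta'$ is a positive combination of the same outer products. Realize these blocks independently, and multiply each by an independent random sign.

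For $\bar\Gamma+2\Delta''$, we use the sine correction of Krivine (1979). Draw independent $\xi_j$ as above, and set
$$C_{ij}=\pi\,\xi_i^\top\Gamma_i^{-1}\Delta''_{ij}\Gamma_j^{-1}\xi_j .$$
This matrix has zero diagonal. For small $\delta$, independently of $K$,
$$\|C\|\le2\pi\delta\max_j|\Gamma_j^{-1}\xi_j|^2\le\tfrac12 .$$
The spectral norm is submultiplicative for entrywise products, so the entrywise sine satisfies $\|\sin[C]\|\le\sinh\|C\|<1$.

Given the $\xi_j$, let $\epsilon_j$ be the signs of a centered Gaussian vector with covariance $I+\sin[C]$. The arcsine formula gives $\mathbb E[\epsilon_i\epsilon_j\mid\xi]=\frac2\pi C_{ij}$ for $i\ne j$. Hence the second moment of $(\epsilon_j\xi_j)_j$ has diagonal blocks $\Gamma_j$ and off-diagonal blocks $2\Delta''_{ij}$. ∎

## B Technical Proofs of Main Results

### B.1 Proof of Theorem 1

Parametrize the subspace on which $\Pi x^k=\Pi z^k$ for all $k$ by $\xi=(x^0,q^1,\dots,q^L)$, with $q^k\in\operatorname{ran}Q$ and
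$$z^k=W_kx^{k-1},\qquad x^k=\Pi z^k+Qq^k.\tag{5}$$
With $R_k=\operatorname{diag}(\lambda_k)\otimes Q_0$, put
$$F(\xi)=|z^{L+1}|^2-\rho|x^0|^2+\sum_{k=1}^L\big(\langle z^k,R_kz^k\rangle-\langle q^k,R_kq^k\rangle\big).\tag{6}$$
Restricting (1) and (2) to this subspace gives $F\le0$. Summing the inequalities (3), evaluated at $x^0,\dots,x^L$, also gives $F\le0$.

Choosing $\lambda_L,\dots,\lambda_1,\rho$ successively large makes $F$ negative definite. By convexity, requiring negative definiteness does not change the infimum of $\rho$. It remains to show that a negative definite $F$ yields a feasible point of each program.

For (2), take $\gamma=-\lambda$ and a common value $\nu=\tau$. The form of one group becomes
$$\lambda(|Q_0u|^2-|Q_0w|^2)-2\nu|\Pi_0(u-w)|^2 .$$
By Finsler's lemma, (1) holds for large $\nu$.

For (3), we use dynamic programming, as in Pauli et al. (2024b) and Xu and Sivaranjani (2024). Start (5) from $z^k=z$, and define
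$$\langle z,T_kz\rangle=\max_{q^k,\dots,q^L}\Big[|z^{L+1}|^2+\sum_{i=k}^L\big(\langle z^i,R_iz^i\rangle-\langle q^i,R_iq^i\rangle\big)\Big].$$
The Hessian in the maximized variables is a principal block of the Hessian of $F$, so the maximum is a finite quadratic form. It equals $\langle z,R_kz\rangle$ plus a function of $\Pi z$, as required. The choice $q^k=Qz$ gives $T_k\succeq W_{k+1}^\top T_{k+1}W_{k+1}$. Finally, $F\le0$ gives $W_1^\top T_1W_1\preceq\rho I$. ∎

### B.2 Proof of Lemma 1

The case $t=1$ is immediate. For $0<t<1$, the derivatives at the endpoints show that a maximizer $\theta$ for $\Lambda=\Lambda(t)$ is interior. Put $\psi=\alpha-2\theta$ and $\kappa=\sqrt{\cos\psi/t}\in[1,t^{-1/2}]$. Stationarity and the definition of $\kappa$ give
$$\sin\theta=\kappa^{-1}\sin\psi,\qquad\Lambda=\cos\theta+\kappa t=\cos\theta+\kappa^{-1}\cos\psi.\tag{7}$$
Let $a,b\in\mathbb R^2$ be the unit vectors at polar angles $\pi/4\mp\alpha/2$. The coordinate swap $R$ exchanges them. Consider the nonnegative symmetric matrix
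$$N=\begin{bmatrix}R/\kappa&a\\a^\top&\kappa t\end{bmatrix}.$$
Let $w_*$ be the unit vector at angle $\theta$ from $a$ towards $b$. By (7), $(w_*,1)$ is a positive eigenvector of $N$ with eigenvalue $\Lambda$. Hence $\|N\|=\Lambda$ by Perron–Frobenius.

For $M\in\mathcal M(t)$, put $\tilde M=\operatorname{diag}(1,\kappa)M\operatorname{diag}(1,1/\kappa)$. Let $w,e$ be the unit vectors at angles $\theta_1$ and $\theta_1+\theta_2$ from $a$ towards $b$. Then
$$(c,d)\tilde M(r,s)^\top=\langle(cw,d),N(sRe,r)\rangle .$$
So $\|\tilde M\|\le\Lambda$, and $V_L\le(\kappa+1/\kappa)\Lambda^L$.

For the angles $(\theta,\psi,\theta)$, we have $\tilde M^L=\left[\begin{smallmatrix}x&y\\y&x\end{smallmatrix}\right]$ with $x,y\ge0$ and $x+y=\Lambda^L$. Hence $V_L\ge2x+(\kappa+1/\kappa)y\ge2\Lambda^L$.

Scaling all angles down proves strict monotonicity, and $\Lambda\le1+\sqrt t$ is clear. For small $\alpha$, the function defining $\Lambda$ is
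$$2-\tfrac12\theta^2-\tfrac14\alpha^2-\tfrac14(\alpha-2\theta)^2+O(\alpha^4).$$
Its maximum is $2-\alpha^2/3+O(\alpha^4)$, which gives the expansion. ∎

### B.3 Proof of Theorem 2

**Without cross terms.** Since $\|W_k\|\to2$, we have $\mathrm{MP}\to2^{L+1}$. Fix $0<\varepsilon<1$. By the Marchenko–Pastur law, there is $\delta>0$ such that the top $\lceil\delta n\rceil$ singular values of $W_k$ exceed $2-\varepsilon$ with probability tending to one. Let $E_k$ and $E_k'$ project onto the corresponding right and left singular spaces. By Lemma 3, all their diagonal $g\times g$ blocks equal $\delta I+o(1)$.

For $\mathrm{SDP}_0$, the matrices $T_k$ in (3) are block diagonal. They are positive semidefinite by backward induction. Thus
$$\operatorname{tr}(T_{k-1}E_k)\ge\operatorname{tr}(T_kW_kE_kW_k^\top)\ge(2-\varepsilon)^2\operatorname{tr}(T_kE'_k).$$
It follows that $\operatorname{tr}T_{k-1}\ge((2-\varepsilon)^2-o(1))\operatorname{tr}T_k$, uniformly over feasible points. Since $\operatorname{tr}T_0=\rho n$ and $\operatorname{tr}T_{L+1}=n$, we obtain $\mathrm{SDP}_0\to2^{L+1}$.

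**With cross terms.** We prove $\mathrm{SDP}\le V_L(\beta)+o(1)$. The reverse inequality follows from Section B.4.

*Step 1: a bound in the free model.* Run (5) with $\mathsf W_k$ in place of $W_k$, on any finite direct sum of copies of $\mathcal H$. Allow arbitrary vectors $q^k$. We claim that
$$|q^k|\le|Qz^k|\text{ for all }k\quad\Longrightarrow\quad|z^{L+1}|\le V_L(\beta)|x^0|.\tag{8}$$
Put $r_k=|x^k|$ and $s_k=|B_{k+1}^*x^k|$. The map $\Phi(z)=(\Pi z,|Qz|)$ preserves norms and is 1-Lipschitz. Choose unit vectors $\hat x,\hat y$ with $x^{k-1}=r_{k-1}\hat x$ and $s_k=\langle B_{k+1}\hat y,x^k\rangle$. Set
$$a=\Phi(A_k\hat x),\qquad b=\Phi(B_{k+1}\hat y),\qquad\zeta=\Phi(z^k).$$
By (4), $a$ and $b$ are unit vectors with $\langle a,b\rangle=\beta$. Since $z^k=A_kx^{k-1}+B_k^*x^{k-1}$ and $|q^k|\le|Qz^k|$,
$$|\zeta-r_{k-1}a|\le s_{k-1},\qquad r_k\le|\zeta|,\qquad s_k\le\langle b,\zeta\rangle .$$
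For $c,d\ge0$, take unit vectors $w$ along $\zeta$ and $e$ along $cw+db$. Lemma 2 gives $M\in\mathcal M(\beta)$ with
$$cr_k+ds_k\le\langle cw+db,\ r_{k-1}a+s_{k-1}e\rangle\le(c,d)M(r_{k-1},s_{k-1})^\top .$$
The vector $(c,d)M$ is again nonnegative. Start from $|z^{L+1}|\le r_L+s_L$, iterate backwards, and use $s_0\le r_0=|x^0|$. This proves (8).

*Step 2: multipliers.* Fix $\rho>V_L(\beta)^2$. Let $\mathcal C\subset\mathbb R^{L+1}$ consist of the vectors
$$\big(|z^{L+1}|^2-\rho|x^0|^2,\ |Qz^1|^2-|q^1|^2,\ \dots,\ |Qz^L|^2-|q^L|^2\big)$$
obtained from all $\xi$ in Step 1 with $|\xi|=1$, without imposing the hypothesis of (8). This set is bounded. It is convex because direct sums are allowed.

Its closure misses the nonnegative orthant. Otherwise, take a sequence with all coordinates at least $-o(1)$. Shrink $q^1,\dots,q^L$ in turn until $|q^k|\le|Qz^k|$. This changes $\xi$ by $o(1)$. Now (8) forces $x^0\to0$, and then successively $q^k\to0$. This contradicts $|\xi|=1$.

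Strict separation gives $\lambda_0,\dots,\lambda_L\ge0$ with $\sup_{y\in\mathcal C}\langle\lambda,y\rangle<0$. By boundedness, we may take $\lambda_0>0$ and normalize it to $1$. The form $|z^{L+1}|^2-\rho|x^0|^2+\sum_k\lambda_k(|Qz^k|^2-|q^k|^2)$ is then uniformly negative definite in the free model.

This form is given by a fixed matrix of polynomials. By Fact 1, it is negative definite for the Gaussian weights with probability tending to one. Its restriction to $q^k\in\operatorname{ran}Q$ is (6), so Section B.1 gives $\mathrm{SDP}\le\sqrt\rho$. ∎

### B.4 Proof of Theorem 3

Since $\mathrm{QC}_K\le\mathrm{SDP}$, only the lower bound remains. Fix $\varepsilon>0$.

*Step 1: scalar coefficients.* Take matrices $M_k$ attaining $V_L(\beta)$, and planar unit vectors $a,b$ with $\langle a,b\rangle=\beta$. Let $e_k$ be the unit vector at angle $\theta_1+\theta_2$ from $a$ towards $b$, using the angles of $M_k$. Write $e_k=\mu_ka+\mu_k'b$ with $\mu_k,\mu_k'\ge0$. For $0<\eta\le1$, define $r_0=s_0=1$ and
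$$\sigma_k=r_{k-1}+s_{k-1}\mu_k,\qquad\sigma_k'=s_{k-1}\mu_k',$$
$$r_k^2=(1-\beta)(\sigma_k^2+\sigma_k'^2)+\beta\eta^2(\sigma_k+\sigma_k')^2,\qquad s_k=(1-\beta)\sigma_k'+\beta\eta(\sigma_k+\sigma_k'),$$
with $r_k>0$.

At $\eta=1$, we have $r_k=|\zeta_k|$ and $s_k=\langle b,\zeta_k\rangle$ for $\zeta_k=r_{k-1}a+s_{k-1}e_k$. Hence $(r_k,s_k)^\top\ge M_k(r_{k-1},s_{k-1})^\top$ entrywise. By continuity, we can fix $\eta<1$ with $r_L+s_L\ge V_L(\beta)-\varepsilon$.

*Step 2: an approximate fixed point.* We seek unit vectors $\hat x^0,\dots,\hat x^L,\hat y^1,\dots,\hat y^{L+1}$ in $\mathcal H$. With $G_k=A_k\hat x^{k-1}$ and $H_k=B_{k+1}\hat y^{k+1}$, they should satisfy
$$\begin{aligned}\hat x^0&=H_0,&\hat x^k&=r_k^{-1}\big[\Pi(\sigma_kG_k+\sigma_k'H_k)+\eta(\sigma_k+\sigma_k')QH_k\big],\\\hat y^{L+1}&=G_{L+1},&\hat y^k&=\Pi(\mu_kG_k+\mu_k'H_k)+(\mu_k+\mu_k')QG_k\end{aligned}\tag{9}$$
for $1\le k\le L$. The right sides define a linear map $\mathcal T$ on tuples.

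By (4), the vectors $\Pi G_k,QG_k,\Pi H_k,QH_k$ are pairwise orthogonal over all $k$. For unit inputs, their squared norms are $1-\beta,\beta,1-\beta,\beta$. Since $\mu_k^2+\mu_k'^2+2\beta\mu_k\mu_k'=1$, the map $\mathcal T$ sends tuples of unit vectors to tuples of unit vectors. It also sends components in $\mathcal H_m$ to $\mathcal H_{m+1}$. Consequently
$$v=J^{-1/2}\sum_{j=0}^{J-1}\mathcal T^j(\Omega,\dots,\Omega)$$
has unit components, and $\mathcal Tv-v=O(J^{-1/2})$ by telescoping. Use these components, and write $\approx$ for equality up to $O(J^{-1/2})$.

Run (5) in the free model with $x^0=\hat x^0$ and $q^k=r_kQ\hat x^k$. Equations (4) and (9) give $B_{k+1}^*(r_k\hat x^k)\approx s_k\hat y^{k+1}$. Induction on $k$ now yields
$$\begin{aligned}z^k&\approx r_{k-1}G_k+s_{k-1}\hat y^k\approx\Pi(\sigma_kG_k+\sigma_k'H_k)+(\sigma_k+\sigma_k')QG_k,\\x^k&\approx r_k\hat x^k\approx\Pi(\sigma_kG_k+\sigma_k'H_k)+\eta(\sigma_k+\sigma_k')QH_k,\\z^{L+1}&\approx(r_L+s_L)G_{L+1}.\end{aligned}\tag{10}$$

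*Step 3: finite width.* The vectors $x^0$ and $q^k$ are polynomials applied to $\Omega$. Evaluate these polynomials at the Gaussian weights, and run (5) on the resulting matrices. We obtain $n\times n$ matrices satisfying exactly
$$Z^k=W_kX^{k-1},\qquad\Pi X^k=\Pi Z^k .$$
For any two of these matrices $Y,Y'$, the product $YY'^\top$ satisfies the hypotheses of Lemma 3. Fact 1 identifies the limiting traces in that lemma with inner products of the corresponding model vectors, which we read from (10).

Select any set of at most $K$ groups, from any layers. Restrict each column of $(Z^k,X^k)_k$ to these groups, and sum the outer products over the columns. The sum is a matrix on a product of copies of $E$. Uniformly over the selected set, it is within spectral distance $O(J^{-1/2})+o(1)$ of the block diagonal matrix that has the block
$$\operatorname{diag}\big((\sigma_k^2+\sigma_k'^2)\Pi_0,\ (\sigma_k+\sigma_k')^2Q_0,\ \eta^2(\sigma_k+\sigma_k')^2Q_0\big)$$
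for each selected group in layer $k$.

These $L$ matrices are admissible and do not depend on $J$. Fix $J$ large, and then let $n\to\infty$. By Lemma 4, with probability tending to one, every such sum is a second moment of true increments. Every valid form on at most $K$ groups therefore has a nonnegative sum over the columns.

Summing (1) over the columns shows that every certificate allowed in $\mathrm{QC}_K$ satisfies
$$\sqrt\rho\ge\frac{\|Z^{L+1}\|_F}{\|X^0\|_F}\ge V_L(\beta)-\varepsilon-O(J^{-1/2})-o(1).$$
Since $\varepsilon$ is arbitrary and $J$ can be arbitrarily large, the theorem follows. ∎

### B.5 Proof of Theorem 4

As a function of the weights, FGL is locally Lipschitz, with gradient norm at most $\sum_k\prod_{i\ne k}\|W_i\|$. The Gaussian Poincaré inequality gives $\operatorname{Var}(\mathrm{FGL})=O(1/n)$. It suffices to bound the expectation.

**Upper bound.** Let $\mathcal R_k$ be the compact symmetric set of all vectors $D_kW_k\cdots D_1W_1x$ with $|x|\le1$. For a compact set $\mathcal C\subset\mathbb R_+^2$ of row vectors and an independent $h\sim N(0,I/n)$, put
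$$\Psi_k(\mathcal C)=\mathbb E\sup_{x\in\mathcal R_k,\ (c,d)\in\mathcal C}\big(c|x|+d\langle h,x\rangle\big).$$
For $k\ge1$, this supremum equals that of $\langle y,W_kx\rangle$ over $x\in\mathcal R_{k-1}$ and $y=cw+dD_k^\top h$ with $|w|=1$. Condition on $h$ and $\mathcal R_{k-1}$, and apply Fact 2.

Put $r=|x|$ and $s=\langle h'',x\rangle$. By symmetry of $\mathcal R_{k-1}$, we may assume $s\ge0$. With $e$ a unit vector along $y$, the comparison process is
$$(c,d)\begin{bmatrix}\langle h',w\rangle&\langle w,e\rangle\\\langle h',D_k^\top h\rangle&\langle e,D_k^\top h\rangle\end{bmatrix}\begin{bmatrix}r\\s\end{bmatrix}.$$
By the law of large numbers, $|h|,|h'|\to1$ and
$$\max_{D_k}\langle h',D_k^\top h\rangle=\langle\phi(h'),\phi(h)\rangle\to\omega .$$
By Lemma 2 and continuity of $\mathcal M(t)$, the displayed matrix is dominated by an element of $\mathcal M(\omega)$, up to a uniform $o(1)$ error. All norms involved have bounded moments of every order, so the error also vanishes in expectation. Thus
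$$\Psi_k(\mathcal C)\le\Psi_{k-1}(\mathcal C\mathcal M(\omega))+o(1).$$
Fact 2 applied to $W_{L+1}$ gives $\mathbb E\,\mathrm{FGL}\le\Psi_L(\{(1,1)\})+o(1)$. Also $\Psi_0(\mathcal C)=\max_{\mathcal C}(c+d)+o(1)$. Iterating proves $\mathbb E\,\mathrm{FGL}\le V_L(\omega)+o(1)$.

**Lower bound.** Write $W_k=\|W_k\|u_kv_k^\top+W_k'$, using a top singular pair with a random common sign. The vectors $u_k,v_k$ are independent, uniform on the sphere, and independent of the norms. Given these vectors and norms, the remainders $W_k'$ are independent and symmetric about zero.

Choose $D_k$, as a function of $u_k$ and $v_{k+1}$, to maximize $\langle v_{k+1},D_ku_k\rangle$. In the expansion of $u_{L+1}^\top W_{L+1}D_L\cdots D_1W_1v_1$, every term containing a remainder has mean zero. Hence
$$\mathbb E\,\mathrm{FGL}\ge\prod_{k=1}^{L+1}\mathbb E\|W_k\|\ \prod_{k=1}^L\mathbb E\langle\phi(u_k),\phi(v_{k+1})\rangle\to2^{L+1}\omega^L.\qquad∎$$
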